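# The cost of determinising probabilistic residual finite state automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic language generated by a Probabilistic Deterministic Finite Automaton (PDFA) also has a minimal Probabilistic Residual Finite State Automaton (PRFA). We ask how much smaller the second can be. On one letter, the two have the same size. On two letters, we construct PRFA with $n$ states whose minimal PDFA have $2^{2^{\Omega(n)}}$ states. Conversely, we prove that a probabilistic automaton with $n$ states, $k\ge2$ letters and arbitrary real probabilities has either infinitely many residual languages or at most $k^{2^{O(n\log n)}}$. For finitely ambiguous automata on a fixed alphabet of at least two letters, the cost of determinisation is $2^{2^{\Theta(n)}}$.

## Introduction

PRFA were introduced by Esposito, Lemay, Denis and Dupont [1] as an alternative to PDFA in grammatical inference, and were studied further in [2]. Their known advantage is expressiveness: some PRFA have no deterministic equivalent. The residual automata of [3], on which they are modelled, have a different advantage. They always have a deterministic equivalent, but they can be exponentially smaller than it.

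This suggests a question which does not seem to have been asked. *When a PRFA with $n$ states has an equivalent PDFA, how large can the smallest one be?* The subset construction gives no bound, since a residual language depends on a distribution over the states and not only on its support. It is not even clear that a bound exists, and with signed real weights there is none (Remark 1).

The closest earlier work is of two kinds. First, determinisability of weighted automata over the rationals is decidable [4], and it is in PSPACE for polynomially ambiguous automata [5]. The algorithm of [6] builds a deterministic equivalent in doubly exponential time when the weights lie in a fixed number field. Second, in a finite monoid of $n\times n$ matrices, every element is a product of $O(n!)$ generators if the entries are natural numbers [7], and of $2^{O(n^2\log n)}$ generators if they are rational [8]. Bounds in terms of bit size are given in [9], and quotients of rational matrix semigroups are treated in [10]. These upper bounds do not cover our question, where the weights are real and the monoid is usually infinite. As for lower bounds, Kiselman's monoid has a faithful representation by $n\times n$ nonnegative integer matrices [11] and has $2^{\Theta(2^{n/2})}$ elements [12], but it needs $n$ generators. We know of no earlier doubly exponential example on a fixed alphabet.

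Section 1 fixes the notation. In Section 2 we show that PRFA save no state on one letter. In Section 3 we prove that on two letters the minimal PDFA can have $2^{2^{n/20-3}}$ states or more, for languages that the algorithm of [1] identifies from polynomially many words. In Section 4 we prove a doubly exponential upper bound for all probabilistic automata. The two bounds differ by a factor of order $\log n$ in the top exponent. Section 5 removes this factor for finitely ambiguous automata, a class which contains our examples.

## 1 Probabilistic Automata and their Residual Languages

A *probabilistic finite automaton* (PFA) $A=\langle\Sigma,Q,\varphi,\iota,\tau\rangle$ has an initial distribution $\iota$, transition probabilities $\varphi(q,a,q')$ and stopping probabilities $\tau(q)$, with $\tau(q)+\sum_{a,q'}\varphi(q,a,q')=1$ for every $q$. Paths only use transitions of positive weight. We assume that every state is reachable and can reach a state where $\tau>0$. Each state $q$ then generates a distribution $L_q$ on $\Sigma^*$, and $A$ generates the stochastic language $L=\sum_q\iota(q)L_q$.

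Let $M_a(q,q')=\varphi(q,a,q')$, and let $M_w$ be the product of these matrices along a word $w$. Matrices act on row vectors, and $\mathbf 1$ is the all-ones column. For $x\in\mathbb R^Q$ let $L_x=\sum_qx(q)L_q$. Then
$$L_x(uw)=L_{xM_u}(w)\qquad\text{and}\qquad L_x(\Sigma^*)=x\mathbf 1. \tag{1}$$
The *residual language* $u^{-1}L:w\mapsto L(uw)/L(u\Sigma^*)$ is defined when $\iota M_u\neq0$, and it is the normalisation of $L_{\iota M_u}$. We write $\mathrm{Res}(L)$ for the set of residual languages of $L$.

A PFA is a *PDFA* if it has one initial state and at most one transition per state and letter. It is a *PRFA* if every $L_q$ is in $\mathrm{Res}(L)$. We use two facts from [1, Sections 2 and 3].

- $L$ is in the class $L_{PDFA}$ of languages generated by PDFA if and only if $\mathrm{Res}(L)$ is finite. Its minimal PDFA then has $|\mathrm{Res}(L)|$ states.
- A minimal PRFA of $L$ has as many states as the smallest subset of $\mathrm{Res}(L)$ whose convex hull contains $\mathrm{Res}(L)$.

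An automaton is *finitely ambiguous* if the number of paths with a given label is bounded independently of the label. By a criterion of Weber and Seidl [13], this fails if and only if there are states $p\ne q$ and a word labelling three paths $p\to p$, $p\to q$ and $q\to q$.

**Definition 1.** *$D_k(n)$ is the supremum of $|\mathrm{Res}(L)|$ over the languages $L\in L_{PDFA}$ on $k$ letters which are generated by a PRFA with at most $n$ states. $D_k^{fa}(n)$ is defined in the same way with finitely ambiguous PRFA.*

*Remark 1.* The language with $L(a^i)$ proportional to $2^{-i}(2+\cos(2\pi i/N))$ has exactly $N$ residual languages. For every $N$, it is computed by a three-state automaton with signed real weights. A bound on $D_k(n)$ must therefore use nonnegativity.

## 2 Languages on one letter

**Theorem 1.** *If $\Sigma=\{a\}$ and $L\in L_{PDFA}$, a minimal PRFA of $L$ has $|\mathrm{Res}(L)|$ states.*

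*Proof.* Let $R_i=(a^i)^{-1}L$. We show that no residual is a convex combination of other residuals. If $L$ has finite support, the longest words in the supports of the $R_i$ have distinct lengths, so the $R_i$ are linearly independent.

Otherwise the map $R_i\mapsto R_{i+1}$ arranges $\mathrm{Res}(L)$ into a tail followed by a cycle, and every residual has at most two predecessors. Suppose that $R_j$ is a convex combination, with positive coefficients, of residuals $R_i\neq R_j$ for $i\in I$. Then for every $s$, the residual $R_{j+s}$ is a convex combination of the $R_{i+s}$ with positive coefficients.

Choose $s$ so that all these residuals lie on the cycle and $R_{j+s}$ is an extreme point of the convex hull of the cycle. Then $R_{i+s}=R_{j+s}$ for all $i\in I$. Now let $s\geq1$ be the least integer for which these equalities hold. The residuals $R_{i+s-1}$, for $i\in I\cup\{j\}$, have the same successor, so they take at most two values. A proper convex combination of two distinct points equals neither of them. Hence all $R_{i+s-1}$ equal $R_{j+s-1}$, a contradiction. □

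## 3 Succinctness of PRFA

### 3.1 From weights to probabilities

It is convenient to describe automata by nonnegative matrices $T_a$ and a nonzero initial vector $x\ge0$, without normalisation. For a row vector $y$, let $S_y(w)=yT_w\mathbf 1$. A word $u$ *isolates* a state $q$ if the support of $xT_u$ is $\{q\}$.

**Lemma 1.** *Suppose that such an automaton is finitely ambiguous, that its paths have finitely many different weights, and that every state is isolated by some word. Then there is a PRFA with the same graph which generates a language $L\in L_{PDFA}$. For nonzero $xT_u$ and $xT_v$, we have $u^{-1}L=v^{-1}L$ if and only if $S_{xT_u}$ and $S_{xT_v}$ are proportional.*

*Proof.* For small $\eta>0$, the column $h=\sum_w\eta^{|w|}T_w\mathbf 1$ is finite and satisfies $h=\mathbf 1+\eta\sum_aT_ah$. Therefore
$$\varphi(q,a,q')=\frac{\eta\,T_a(q,q')h(q')}{h(q)},\qquad \tau(q)=\frac1{h(q)},\qquad \iota(q)=\frac{x(q)h(q)}{xh}$$
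define a PFA. It generates $L(w)=\eta^{|w|}S_x(w)/(xh)$, which gives the criterion for equality of residuals. If $u$ isolates $q$, then $L_q=u^{-1}L$, so the PFA is a PRFA. Each entry of $T_w$ is a sum of boundedly many terms from a finite set. Hence the monoid $\{T_w\}$ is finite, and so is $\mathrm{Res}(L)$. □

Let $\theta_j=2^{2^j}$, and let $\nu(i)$ be the exponent of $2$ in $i$. Thus $\nu(i)$ is the bit that changes from 0 to 1 when a binary counter passes from $i-1$ to $i$.

### 3.2 Large alphabets

We begin with a simple example in the spirit of Kiselman's monoid. A counter with $n-1$ bits advances without ever returning to an earlier value. At each step, it may add a new power of 2 to the weight of a further state, the collector.

**Theorem 2.** *For $n\ge2$, $D^{fa}_{3n-2}(n)\ge 2^{2^{n-1}-2}$.*

*Proof.* Let $m=n-1$. The states are $0,\dots,m-1$ and $c$, with $x(j)=\theta_j$ and $x(c)=1$. For each state $q$ there is a letter $e_q$, whose only transition is a loop of weight 1 on $q$. This letter isolates $q$. For $0\le d<m$ and $b\in\{0,1\}$ there is a letter $f_{d,b}$ with

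- loops of weight 1 on $c$ and on every $j>d$;
- transitions $d\to j$ of weight $\theta_j$, for $j<d$;
- a transition $d\to c$ of weight $b$.

The only simple cycles are loops of weight 1, and a state with a loop on a letter has no other transition on that letter. A path is thus determined by its label and the set of states it visits, and Lemma 1 applies.

For $0\le i<2^m$, let $y_i$ be the vector reached by $f_{\nu(1),b_1}\cdots f_{\nu(i),b_i}$. Let $[i]_j$ be the least integer $i'>i$ with $\nu(i')=j$. We claim that
$$y_i(c)=1+\sum_{s=1}^ib_s2^s,\qquad y_i(j)=\begin{cases}2^{[i]_j}&\text{if bit $j$ of $i$ is }0,\\0&\text{otherwise.}\end{cases}$$
This holds for $i=0$. At step $i$, the state $d=\nu(i)$ has weight $2^i$ and is emptied. It adds $b_i2^i$ to $c$, and gives weight $2^{i+2^j}=2^{[i]_j}$ to each $j<d$. The states $j>d$ are unchanged. This proves the claim.

For $i=2^m-2$, the coordinate $y_i(0)$ is positive and independent of the $b_s$. Hence $S_{y_i}(e_c)/S_{y_i}(e_0)=y_i(c)/y_i(0)$ takes $2^{2^m-2}$ values. □

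### 3.3 Two letters

Coding each letter of Theorem 2 in binary would multiply the number of states by a factor growing with $n$. We store the counter on a moving tape instead, so that one letter serves all the bits. The tape alone could run forever. The collector therefore tracks the position of the head, and it disappears if the head moves too far.

Following [1], let $Pm(L)$ be the set of words $u$ such that $u^{-1}L$ is defined and is not a convex combination of residuals of earlier words, in length-lexicographic order.

**Theorem 3.** *For every $m\geq1$ there is a finitely ambiguous PRFA on two letters, with $n=20m+10$ states, which generates a language $L\in L_{PDFA}$ such that*
$$|\mathrm{Res}(L)|\ge2^{2^m-1}\qquad\text{and}\qquad|Pm(L)|<7n.$$
*In particular, $D_k(n)\ge D^{fa}_k(n)\ge2^{2^{n/20-3}}$ for all $k\geq2$ and $n\ge30$.*

*Proof.*

**An automaton on five letters.** The set $Q$ has $4m+2$ states: the *tape* $t_{-m},\dots,t_m$, the *reader* $r_0,\dots,r_{m-1}$ and the *collector* $c_0,\dots,c_m$. We write $r_m$ for $c_0$. The table lists all the transitions. Weights are 1 unless stated, and a transition is omitted if its target is out of range.

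| Letter | From the tape | From the reader | From the collector |
|---|---|---|---|
| $\uparrow$ | $t_j\to t_{j-1}$ | none | $c_j\to c_{j+1}$ |
| $\downarrow$ | $t_j\to t_{j+1}$ | none | $c_j\to c_{j-1}$ |
| $f$ | $t_j\to t_j$ for $j>0$; $t_0\to t_j$ for $j<0$; $t_0\to r_0$ | none | $c_j\to c_j$ |
| $z\in\{0,1\}$ | $t_j\to t_j$ | $r_j\to r_{j+1}$, weight $\theta_j^{\,z}$ | $c_j\to c_j$ |

A path crosses the reader at most once, so there are finitely many path weights.

**The automaton is finitely ambiguous.** Suppose that $v$ labels paths $p\to p$, $p\to q$ and $q\to q$, with $p\ne q$. Reader states lie on no cycle. A tape state has at most one incoming transition per letter, and that transition comes from the tape, so $q$ is not on the tape. The collector is deterministic and cannot be left, so $p$ is not in the collector. Thus $p$ is on the tape and $q$ is in the collector.

The cycle at $q$ shows that $v$ contains equally many $\uparrow$ and $\downarrow$. Along the cycle at $p$, these letters therefore have no net effect on the index. The only other change of index is the strict decrease caused by reading $f$ in $t_0$, so the cycle never does this. As this is the only nondeterministic choice in the automaton, the cycle is the only path from $p$ labelled $v$. This contradicts the existence of the path $p\to q$.

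**The automaton remembers an arbitrary subset.** For $0\le d\le m$, let $F_d=\uparrow^df\downarrow^d$. This word preserves $c_0$ and every $t_j$ with $j>d$. It destroys the previous weights of the reader and of every $t_j$ with $j<d$. It sends $t_d$ to $t_{d-m}+\dots+t_{d-1}$, and also to $r_0$ if $d=0$.

Start from $x=t_0+\dots+t_m$. By induction on $i<2^{m+1}$, after $F_{\nu(1)}\cdots F_{\nu(i)}$ the weight of $t_j$, for $0\le j\le m$, is 1 if bit $j$ of $i$ is 0, and is 0 otherwise. In particular, each factor $F_0$ in this sequence puts weight 1 on $r_0$.

Let $\beta_s$ be the binary expansion of $s$ on $m$ bits, least significant first. Read just after $F_0$, it leaves the tape unchanged and adds $2^s$ to the weight of $c_0$. For $I\subseteq\{0,\dots,2^m-2\}$, let
$$u_I=\prod_{s=0}^{2^m-2}F_0\,\gamma_s\,F_{\nu(2s+2)},\qquad\text{where }\gamma_s=\beta_s\text{ if }s\in I\text{, and }\gamma_s=\varepsilon\text{ otherwise.}$$
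The vector reached by $u_I$ is $y_I=y+\big(\sum_{s\in I}2^s\big)c_0$, where $y$ is supported on the tape, does not depend on $I$, and has $y(t_0)=1$. Since $c_0$ cannot read $\downarrow$,
$$S_{y_I}(\varepsilon)=y\mathbf 1+\sum_{s\in I}2^s,\qquad S_{y_I}(\downarrow)=S_y(\downarrow)>0. \tag{2}$$
The ratio of these two numbers determines $I$.

**Reduction to two letters.** Code the five letters by $b$, $ab$, $aab$, $aaab$ and $aaaa$. Take the states $Q\times\{0,1,2,3\}$, with a transition $(q,i)\to(q,i+1)$ on $a$ for $i<3$. If a letter has code $a^iz$, where $z\in\{a,b\}$, each of its transitions $q\to q'$ gives a transition $(q,i)\to(q',0)$ on $z$ with the same weight. On $Q\times\{0\}$, codewords act as the original letters did.

Now take a full binary tree with $|Q|+1$ leaves and height $H=\lceil\log_2(|Q|+1)\rceil$, with edges labelled $a$ and $b$. Add its $|Q|$ internal nodes as states, and make the root the only initial state. Identify $|Q|$ of the leaves with the states $(q,0)$. Replace the edge to the last leaf by transitions to all of $(t_0,0),\dots,(t_m,0)$. All the new weights are 1.

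The result has $5|Q|=20m+10$ states. Since the code is a prefix code and the tree is never re-entered, it is still finitely ambiguous and has finitely many path weights. Every state is isolated by a word of length at most $H+3$. Lemma 1 and (2) give $L\in L_{PDFA}$ with at least $2^{2^m-1}$ residuals.

Every residual is a convex combination of the languages of the states. So no word of $Pm(L)$ is longer than $H+3$, and $|Pm(L)|<2^{H+4}\le32|Q|<7n$. The last assertion follows by taking $m=\lfloor(n-10)/20\rfloor$. □

*Remark 2.* The algorithm `lmpPRFA` identifies $L$ from a sample of polynomially many words in $|Pm(L)|$ and $|\Sigma|$, given with their exact probabilities [1, Lemma 1 and Theorem 6]. It thus identifies the languages of Theorem 3 from $n^{O(1)}$ words and returns fewer than $7n$ states. Any algorithm which identifies them by a PDFA must return $2^{2^{\Omega(n)}}$ states.

*Remark 3.* The proof also gives two $n\times n$ nonnegative integer matrices which generate a finite monoid with $2^{2^{\Omega(n)}}$ elements. Their largest entries have exponentially many digits. This is unavoidable, since the size of a finite rational matrix monoid is singly exponential in the bit size of its generators [9]. The weights need not be special, however. The proof only requires the sums of distinct squarefree monomials in the $\theta_j$ to be distinct, which holds for almost every $(\theta_j)\in(0,1)^m$.

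## 4 Bounding the number of residual languages

We show that, when $\mathrm{Res}(L)$ is finite, every long word has a factor whose deletion does not change its residual. We first find consecutive factors with a common triangular form, and then delete the middle one.

### 4.1 Triangular factors

Let $G$ be a set with $g\geq1$ elements. A nonnegative matrix is *allowable* if it has no zero row and no zero column. It is *row-positive* if it is nonzero and each of its rows is either zero or entirely positive. For $C\subseteq G$ and a nonnegative $G\times G$ matrix $N$, let $C\cdot N=\{q'\mid N(q,q')>0\text{ for some }q\in C\}$.

**Definition 2.** *An $\alpha$-chain is a sequence $\emptyset=C_0\subsetneq\dots\subsetneq C_\alpha=G$. A nonnegative matrix $P$ is* adapted *to this chain if, for every $j\geq1$, we have $C_j\cdot P=C_j$ and the diagonal block of $P$ on $C_j\setminus C_{j-1}$ is row-positive.*

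The matrices adapted to a given chain are block triangular and form a semigroup. In the next proof, the device of keeping nested objects and restarting those that fail is borrowed from Safra's construction [14].

**Lemma 2.** *Let $N_1,\dots,N_\ell$ be allowable $G\times G$ matrices, with $\ell\ge(g!)^2(2\mu)^g$. There are positions $0\le i_0<\dots<i_\mu\le\ell$ such that the $\mu$ products $P_t=N_{i_{t-1}+1}\cdots N_{i_t}$ are adapted to one and the same chain.*

*Proof.* An allowable matrix maps $\emptyset$ to $\emptyset$ and $G$ to $G$. A chain *survives* the matrix if the images of its sets are distinct. A subchain of a surviving chain survives, and two sets which have become equal stay equal.

**Towers of chains.** At each position $0\le i\le\ell$, we define a tower $\mathcal C_1(i)\subset\dots\subset\mathcal C_g(i)$, where $\mathcal C_\alpha(i)$ is an $\alpha$-chain. To *renew* level $\alpha$ at position $i$ means to choose $\mathcal C_\alpha(i)$, among the $\alpha$-chains containing $\mathcal C_{\alpha-1}(i)$, so that it survives the longest initial part of $N_{i+1},\dots,N_\ell$.

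At position 0, renew the levels $2,\dots,g$ in order. At position $i\geq1$, let $\lambda(i)\geq1$ be the largest $\alpha$ such that $\mathcal C_\alpha(i-1)$ survives $N_i$. Put $\mathcal C_\alpha(i)=\mathcal C_\alpha(i-1)\cdot N_i$ for $\alpha\le\lambda(i)$, and renew the higher levels in order. These towers have the following property.

$(*)$ *If the minimum of $\lambda$ on an interval $(s,s']$ is $\alpha$ and is attained at least twice, then no $(\alpha+1)$-chain containing $\mathcal C_\alpha(s)$ survives $N_{s+1}\cdots N_{s'}$.*

This is vacuous for $\alpha=g$. Otherwise, let $i<i'$ be the first two positions where the minimum is attained. Level $\alpha+1$ is renewed at $i$, and the chosen chain fails at $i'$. A chain contradicting $(*)$ would give, at position $i$, a candidate which survives longer.

**Choice of the factors.** There are at most $(g!)^2$ towers, so one of them occurs at more than $(2\mu)^g$ positions. These positions delimit at least $(2\mu)^g$ consecutive intervals. Label each interval by the minimum of $\lambda$ on it.

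A sequence of $\kappa^g$ numbers with at most $g$ values has a contiguous part whose minimum occurs at least $\kappa$ times. Indeed, if the least value occurs fewer than $\kappa$ times, some part of length $\kappa^{g-1}$ avoids it, and induction applies. Take $\kappa=2\mu$, and let $\alpha$ be the minimum of the part obtained. Divide this part into $\mu$ consecutive groups, each with at least two intervals labelled $\alpha$. Let $P_1,\dots,P_\mu$ be the corresponding products.

All the endpoints of the groups carry the same $\alpha$-chain $(C_j)$, and level $\alpha$ is not renewed between them. Hence $C_j\cdot P_t=C_j$. Let $q\in C_j\setminus C_{j-1}$. Either $C_{j-1}\cup\{q\}=C_j$, or $(*)$ applies to the chain obtained by inserting this set. In both cases $(C_{j-1}\cup\{q\})\cdot P_t$ is $C_{j-1}$ or $C_j$. So row $q$ of the diagonal block is zero or positive. The block is nonzero because $C_j\cdot P_t=C_j$. □

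### 4.2 Deleting a factor

We use Levitzki's theorem (see [15]): in a semigroup of nilpotent operators on a space of dimension $d$, every product of $d$ elements is zero.

**Lemma 3.** *Let $h=g^2$, and let $P_1,\dots,P_{2h+1}$ be adapted to the same chain $(C_j)_{j\le\alpha}$. Let $\mathcal S$ be the semigroup they generate, and let $\mathcal S^1$ be $\mathcal S$ with the identity added. Let $x$ be a positive row, $y$ a positive column, and $K$ an $\mathcal S$-invariant space of rows with $Ky=0$. Suppose that the vectors $xP$, for $P\in\mathcal S^1$, lie on finitely many lines modulo $K$. Then*
$$xP_1\cdots P_{2h+1}\qquad\text{and}\qquad xP_1\cdots P_hP_{h+2}\cdots P_{2h+1}$$
*are positive multiples of each other modulo $K$.*

*Proof.* Let $U=K+\mathrm{span}(x\mathcal S^1)$ and $W=U/K$. For $P\in\mathcal S$, let $\bar P$ be the map induced on $W$, and let $\rho(P)>0$ be the spectral radius of $P$.

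**The nonzero eigenvalues of $\bar P$ are semisimple and have modulus $\rho(P)$.** Every $\xi\in x\mathcal S^1$ is positive, hence is not in $K$. By hypothesis, $\xi P^{s+p}\equiv c\,\xi P^s$ modulo $K$ for some $s\geq0$, $p\ge1$ and scalar $c$. Therefore $\xi P^{s+tp}y=c^t\,\xi P^sy$ for all $t$. As $\xi$ and $y$ are positive, $\xi P^ty$ is within constant factors of $\|P^t\|$, so $c=\rho(P)^p$. Thus the orbit of $\xi$ under $\bar P/\rho(P)$ is finite. Finitely many such $\xi$ span $W$, so $\bar P/\rho(P)$ has finitely many powers. The assertion follows.

**They all equal $\rho(P)$, and their number does not depend on $P$.** Let $V_j$ be the invariant space of rows supported on $C_j$. Let $W_j$ be the image of $U\cap V_j$ in $W$. Let $U_j$ and $K_j$ be the images of $U\cap V_j$ and $K\cap V_j$ in $V_j/V_{j-1}$. There are isomorphisms, compatible with the action of $\mathcal S$,
$$W_j/W_{j-1}\;\cong\;(U\cap V_j)\big/\big((U\cap V_{j-1})+(K\cap V_j)\big)\;\cong\;U_j/K_j.$$

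On $V_j/V_{j-1}=\mathbb R^{C_j\setminus C_{j-1}}$, the matrix $P$ acts by a row-positive block $\Delta$. Apply Perron's theorem to the positive principal submatrix indexed by the nonzero rows of $\Delta$. It shows that $\Delta$ has a simple eigenvalue $\delta>0$, larger than the moduli of all the others, with a positive left eigenvector $\pi$. Moreover, $\xi\Delta^t/\delta^t$ tends to a positive multiple of $\pi$ for every positive $\xi$. Hence a $\Delta$-invariant subspace has the eigenvalue $\delta$ if and only if it contains a positive vector.

A nonzero eigenvalue of $P$ on $U_j/K_j$ is an eigenvalue of $\Delta$ of modulus $\rho(P)\ge\delta$. So it is $\delta$, it is simple, and $\delta=\rho(P)$. It occurs if and only if $U_j$ contains a positive vector and $K_j$ does not. This condition does not involve $P$. Let $r_j=1$ if it holds and $r_j=0$ otherwise, and let $r=\sum_jr_j$. We have proved that, for every $P\in\mathcal S$,
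$$\operatorname{rank}\bar P\ge r,\quad\text{and if equality holds, then $\bar P/\rho(P)$ is a projection.} \tag{3}$$

**Every product of $h$ elements of $\mathcal S$ has rank $r$ on $W$.** Let $d_j=\dim W_j/W_{j-1}$. Each element of $\mathcal S$ has exactly $r_j\le1$ nonzero eigenvalues on $W_j/W_{j-1}$. It is therefore nilpotent on the $(r_j+1)$-th exterior power of this space, whose dimension is at most $d_j^2$. By Levitzki's theorem, every product of $d_j^2$ elements has rank at most $r_j$ on $W_j/W_{j-1}$.

Since $\sum_jd_j^2\le h$, a product of $h$ elements begins with $E_\alpha\cdots E_1$, where $E_j$ is a product of $d_j^2$ elements. The intersection of $W_j\bar E_j$ with $W_{j-1}$ has codimension at most $r_j$ in $W_j\bar E_j$. By induction on $j$, the space $W_j\bar E_j\cdots\bar E_1$ has dimension at most $r_1+\dots+r_j$. The case $j=\alpha$, together with (3), gives the assertion.

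**The middle factor can be deleted.** Let $X=P_1\cdots P_h$ and $Y=P_{h+2}\cdots P_{2h+1}$. The maps $\bar X$, $\bar Y$, $\bar X\bar Y$ and $\bar X\bar P_{h+1}\bar Y$ all have rank $r$. So the last two have the kernel of $\bar X$ and the image of $\bar Y$. By (3), they are positive multiples of the same projection. □

### 4.3 The upper bound

**Theorem 4.** *Let $L\in L_{PDFA}$ be generated by a PFA with $n$ states. Every residual language of $L$ is $w^{-1}L$ for some word $w$ of length less than $(24n^4)^n$. Consequently, for $k\ge2$ and $n\geq30$,*
$$2^{2^{n/20-3}}\le D_k(n)\le k^{(24n^4)^n}.$$

*Proof.* Let $\ell=(n!)^2(4n^2+2)^n$, so that $4^n\ell\le(24n^4)^n$. Suppose that $w^{-1}L$ is defined and $|w|\ge4^n\ell$. We find a shorter word with the same residual.

**Restriction to useful states.** With each factorisation $w=uz$, associate the support $F$ of $\iota M_u$ and the support $B$ of $M_z\mathbf 1$. Some pair $(F,B)$ occurs more than $\ell$ times. This gives $w=uv_1\cdots v_\ell z$, where each $v_t$ is nonempty and all the cuts carry the pair $(F,B)$. The set $G=F\cap B$ is nonempty because $\iota M_w\ne0$. Let $g=|G|$ and $N_v=M_v[G,G]$.

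The set of states reached from $F$ by $v_t$ is exactly $F$, and the set of states from which $v_t$ can lead into $B$ is exactly $B$. Hence each $N_{v_t}$ is allowable. Moreover, a path from $F$ to $B$ labelled by a concatenation of words $v_t$ is in $G$ at both ends and at every junction.

Apply Lemma 2 with $\mu=2g^2+1$. After regrouping the factors and absorbing the unused ones into $u$ and $z$, we have $w=uv_1\cdots v_\mu z$, where the matrices $P_t=N_{v_t}$ are adapted to one chain. Let $x$ be the restriction of $\iota M_u$ to $G$, let $Z=M_z[G,Q]$, and let $y=Z\mathbf 1$. Both $x$ and $y$ are positive. For all concatenations $v$ and $v'$ of the $v_t$, possibly empty, the observation on paths gives
$$N_{vv'}=N_vN_{v'}\qquad\text{and}\qquad\iota M_{uvz}=xN_vZ. \tag{4}$$

**Application of Lemma 3.** Let
$$K=\{\xi\in\mathbb R^G\mid L_{\xi PZ}=0\text{ for all }P\in\mathcal S^1\}.$$
This space is invariant, and $Ky=0$ by (1). By (1) and (4), for every word $s$,
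$$L_{xN_vN_{v'}Z}(s)=L(uvv'zs).$$
So the residual $(uv)^{-1}L$ determines the line of $xN_v$ modulo $K$. As $\mathrm{Res}(L)$ is finite, Lemma 3 applies.

Let $w'$ be obtained from $w$ by deleting $v_{g^2+1}$. By Lemma 3 and (4), $L_{\iota M_{w'}}$ is a positive multiple of $L_{\iota M_w}$. Hence $w'^{-1}L=w^{-1}L$. The bounds on $D_k(n)$ follow by counting words and from Theorem 3. □

## 5 Finitely ambiguous automata

For finitely ambiguous automata, a direct count gives a better bound. It combines the sets of useful states of [13] with the twins property of weighted determinisation (see [16]).

**Theorem 5.** *If $L\in L_{PDFA}$ is generated by a finitely ambiguous PFA with $n$ states and $k$ letters, then $|\mathrm{Res}(L)|\le(2^nn!\,k)^{2^n}$. Consequently,*
$$D^{fa}_k(n)=2^{2^{\Theta(n)}}\ \text{ for every fixed }k\ge2,\qquad\log_2\log_2D^{fa}_{3n-2}(n)=n+O(\log n).$$

*Proof.*

**Twin cycles have equal weights.** There is at most one cycle with a given label at a given state, since two would give unbounded ambiguity. Let $q$ and $q'$ be in the support of some $\iota M_u$, and suppose that a nonempty word $t$ labels a cycle at each of them. We claim that $M_t(q,q)=M_t(q',q')$. By uniqueness of the cycles, it suffices to prove this for a power of $t$.

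In the graph of $M_t$, distinct simple cycles are disjoint and no path joins two of them, as otherwise the number of paths labelled $t^s$ would be unbounded. Replacing $t$ by a power, we may assume that all these cycles are loops. Since $\mathrm{Res}(L)$ is finite, we may also assume that $(ut^s)^{-1}L$ is constant for $s\ge1$. The sequence $L(ut^s\Sigma^*)$ is then geometric for $s\geq1$.

On the other hand, every path of length $s\ge n$ in this graph meets exactly one state $p$ with a loop. So for $s\geq n$,
$$L(ut^s\Sigma^*)=\sum_pc_p\,M_t(p,p)^s,$$
where the $c_p\ge0$ do not depend on $s$, and $c_q,c_{q'}>0$. Distinct exponentials are linearly independent, which proves the claim.

**There are few allowable restrictions.** Let $G$ be a nonempty subset of the support of some $\iota M_u$, and suppose that $N_v=M_v[G,G]$ is allowable. In the graph of $N_v$, every path can be extended, and every state ends a path of any given length. If some row had two positive entries, the number of paths of length $s$ would increase strictly with $s$. So $N_v$ is a permutation matrix with positive weights.

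Suppose that $N_v$ and $N_{v'}$ have the same permutation, of order $e$. The matrices $N_v^e$ and $N_v^{e-1}N_{v'}$ are diagonal, and their diagonal entries are weights of cycles. By the claim, both are scalar. So $N_v$ and $N_{v'}$ are proportional.

**Counting.** Suppose that $w^{-1}L$ is defined. Let $G_i$ be the set of states occupied at time $i$ by the paths labelled $w$ which start in an initial state. Starting from position 0, move to the last position with the same set $G_i$, read one more letter if there is one, and repeat. This gives
$$w=v_1a_1v_2\cdots a_{s-1}v_s,$$
where the $a_j$ are letters and both ends of $v_j$ carry the same set $H_j$. The sets $H_j$ are distinct and nonempty, so $s<2^n$.

Each matrix $M_{v_j}[H_j,H_j]$ is allowable. The vector $\iota M_w$ is supported on $H_s$, where it equals the product of $\iota|_{H_1}$, these matrices, and the matrices $M_{a_j}[H_j,H_{j+1}]$, taken in order. It is therefore determined up to a scalar by fewer than $2^n$ triples, each made of a set, a permutation and a letter. There are at most $(2^nn!\,k)^{2^n}$ such sequences of triples. The two consequences follow from Theorems 3 and 2. □

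## Conclusion

PRFA have an advantage over PDFA even on the languages that both can generate. On one letter they save no state. On two or more letters, the largest saving is doubly exponential, whereas it is singly exponential for residual automata without probabilities. The upper bound holds for every probabilistic automaton with real parameters, although no bound exists for signed real weights.

One gap remains. For a fixed alphabet of at least two letters, we have placed $\log\log D_k(n)$ between $\Omega(n)$ and $O(n\log n)$. We have proved that the lower estimate is the true order for finitely ambiguous automata, but we do not know whether this holds for all PRFA.

## References

1. Esposito, Y., Lemay, A., Denis, F., Dupont, P.: Learning probabilistic residual finite state automata. In: ICGI 2002. Volume 2484 of LNAI, Springer (2002) 77–91
2. Denis, F., Esposito, Y.: Rational stochastic languages. arXiv:cs/0602093 (2006)
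3. Denis, F., Lemay, A., Terlutte, A.: Residual finite state automata. In: STACS 2001. Volume 2010 of LNCS, Springer (2001) 144–157
4. Bell, J.P., Smertnig, D.: Computing the linear hull: deciding Deterministic? and Unambiguous? for weighted automata over fields. In: LICS (2023)
5. Jecker, I., Mazowiecki, F., Purser, D.: Determinisation and unambiguisation of polynomially-ambiguous rational weighted automata. arXiv:2310.02204 (2023)
6. Benalioua, Y.I., Lhote, N., Reynier, P.-A.: Minimizing cost register automata over a field. In: MFCS (2024). arXiv:2307.13505
7. Weber, A., Seidl, H.: On finitely generated monoids of matrices with entries in $\mathbb N$. RAIRO Theoretical Informatics and Applications **25** (1991) 19–38
8. Bumpus, G., Haase, C., Kiefer, S., Stoienescu, P.-I., Tanner, J.: On the size of finite rational matrix semigroups. In: ICALP (2020)
9. Ait El Manssour, R., Guttenberg, R., Lhote, N., Shirmohammadi, M., Worrell, J.: Revisiting finiteness of matrix monoids. arXiv:2611.26143 (2026)
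10. Guttenberg, R., Lhote, N., Shirmohammadi, M., Worrell, J.: Burnside problems for matrix semigroup quotients with applications to border complexity. arXiv:2611.26102 (2026)
11. Kudryavtseva, G., Mazorchuk, V.: On Kiselman's semigroup. Yokohama Mathematical Journal **55** (2009) 21–46
12. D'Andrea, A., Stella, S.: The cardinality of Kiselman's semigroups grows double-exponentially. arXiv:2303.13149 (2023)
13. Weber, A., Seidl, H.: On the degree of ambiguity of finite automata. Theoretical Computer Science **88** (1991) 325–349
14. Safra, S.: On the complexity of ω-automata. In: FOCS (1988) 319–327
15. Radjavi, H., Rosenthal, P.: Simultaneous Triangularization. Springer (2000)
16. Mohri, M.: Finite-state transducers in language and speech processing. Computational Linguistics **23** (1997) 269–311
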